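\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Sharp Memory Condition for Convergence of Gradient Algorithms for Nonconvex $C^{1+\alpha}$ Cost Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

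\begin{document}
\maketitle

\section*{Abstract}
A momentum method spreads each gradient step over later iterations. We determine how slowly this can be done without losing the convergence guarantee of stochastic gradient descent. The cost is bounded below and has an $\alpha$-H\"older gradient. The oracle is unbiased, with variance at most quadratic in the gradient. The stepsizes are deterministic, with $\sum\gamma_t=\infty$ and $\sum\gamma_t^{1+\alpha}<\infty$.

Let each step be spread with deterministic nonnegative weights of total one, and let $W_{t,i}$ be the fraction of step $i$ still outstanding at time $t$. If
\[
\sup_t\sum_{i<t}W_{t,i}^{\,2+2/\alpha}<\infty ,
\]
then almost surely the cost converges and the gradient tends to zero. The condition is also necessary for this guarantee whenever older unfinished steps are at least as far advanced as newer ones. That class contains time-invariant kernels, variable momentum factors and pure delays. Within it, if the condition fails, some admissible stepsizes drive a smooth coercive cost of one variable to $+\infty$, even without noise.

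For Lipschitz gradients and a kernel with tail $n^{-\theta}$, the exact range is $\theta>1/4$. It becomes $\theta\ge1/4$ if the stepsizes are nonincreasing. In contrast, a summable kernel needs no tail condition when a nonincreasing stepsize is applied after the gradients have been averaged.

\section{Introduction}
Consider the problem
\[
\min_{\bx\in\R^d} f(\bx),
\]
where $f$ is nonconvex and only unbiased estimates $\bg_t$ of its gradient are available. \emph{Stochastic Gradient Descent} (SGD) \cite{RM} has a very general guarantee in this setting. Bertsekas and Tsitsiklis \cite{BT} proved that if $f$ is bounded below and has a Lipschitz gradient, then $f(\bx_t)$ converges and $\nabla f(\bx_t)\to0$ almost surely. This holds for every schedule with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$, and no bound on the iterates is assumed.

Most methods in use also remember past gradients. Wang and Tang \cite{WT} extended the guarantee to $\alpha$-H\"older gradients and to the \emph{Stochastic Unified Momentum} (SUM) family of \cite{Yan}, which contains the heavy ball method \cite{Polyak} and Nesterov's method \cite{Nesterov} with a fixed momentum factor. They called for a systematic treatment of momentum in place of a separate proof for each method. Their own argument rests on a recursion that needs a constant momentum factor, and on the geometric decay of the memory.

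We ask which memories preserve the guarantee. We study all methods of the form
\begin{equation}\label{alg}
\bx_{t+1}=\bx_t-\sum_{i=0}^t w_{t,i}\,\gamma_i\bg_i,
\qquad \sum_{t\ge i}w_{t,i}=1,
\end{equation}
with deterministic weights that are absolutely summable in $t$. The step $\gamma_i\bg_i$ is eventually taken in full, but in instalments. For nonnegative weights, $W_{t,i}=\sum_{s\ge t}w_{s,i}$ is the fraction not yet taken at time $t$. Under the assumptions of \cite{WT} on the cost, the oracle and the deterministic stepsizes, we obtain the following results.

\begin{itemize}
\item \emph{A sufficient condition.} The guarantee holds if $\sup_t\sum_{i<t}W_{t,i}^{2+2/\alpha}<\infty$. Signed weights are allowed if $W_{t,i}$ is formed with their absolute values. The memory may change with time, and its mean age may be infinite.

\item \emph{A converse.} The same condition is necessary for nonnegative memories in which older unfinished steps are at least as far advanced as newer ones. This gives exact criteria for nonnegative time-invariant kernels, variable momentum factors and delayed gradients. For every nonnegative memory, the weak-type form of the condition is necessary.

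\item \emph{The role of the schedule.} For a nonnegative time-invariant kernel, the guarantee holds for all nonincreasing schedules exactly when the tail of the kernel is $O(n^{-\alpha/(2+2\alpha)})$. If a nonincreasing stepsize is instead placed outside the sum in \eqref{alg}, every absolutely summable kernel of total weight one is safe. Thus the two usual ways of writing momentum have different guarantees when the memory is long.
\end{itemize}

The proof regards the outstanding steps as a perturbation of the path of gradient descent and measures that perturbation by its $(1+\alpha)$-variation. We show that gradient descent tolerates every perturbation for which this variation is finite. A counting argument then bounds the variation in terms of the descent that the algorithm itself achieves.

Section 2 reviews earlier work. Section 3 states the main theorem and proves its two directions. Section 4 treats decreasing stepsizes, and Section 5 lists the remaining questions.

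\section{Related Works}
The closest work is \cite{WT}. Following \cite{Yan}, it introduces an auxiliary sequence $\bz_t$ that moves by plain gradient steps. It proves that $\sum_t\gamma_t\|\bx_t-\bz_t\|^{2\alpha}$ is finite and then adapts the supermartingale and upcrossing arguments of Bertsekas and Tsitsiklis. Theorem~\ref{thm:conv} below contains Theorems 1 and 2 of \cite{WT}. Our proof does not use the convergence of that series.

Other almost sure results for momentum appear in \cite{Gadat,Gitman,Sebbouh,LiuYuan}, and recent bounds in expectation in \cite{WangY,Yamada}. These papers concern methods with a single momentum buffer, whose parameters may vary with time. Richer memories have been proposed for training, in particular mixtures of several exponential averages \cite{Lucas,Pagl}. General memory has been analyzed under convexity-type assumptions in \cite{Orvieto} and on quadratic problems in \cite{Yarotsky}. We know of no earlier necessary and sufficient condition on the memory for the nonconvex guarantee.

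A delay is the extreme case of a memory with a single instalment. In that literature $\bz_t$ is known as the virtual iterate \cite{Mania}. The papers \cite{Mish,Kolo} obtain rates governed by the number of workers instead of the largest delay, using bounded gradients or delay-adaptive stepsizes. Stochastic approximation with heavy-tailed random delays is studied in \cite{Redder}. For delays, our condition says that the number of outstanding gradients is bounded. It can therefore be read as an extension of the number of workers to partly applied gradients.

Some of our tools are borrowed. Descent estimates over time windows were used by Tadi\'c \cite{Tadic} and, for momentum, by Qiu, Ma and Milzarek \cite{Qiu}. Here the length of a window depends on the current gradient when $\alpha<1$. Measuring a driving signal by its variation is standard in rough path theory \cite{FV}. For the noise we use the Rademacher--Menshov inequality \cite{KS} and an inequality of Pisier and Xu \cite{PX}.

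\section{Stochastic Gradient Methods with General Memory}
\subsection{Notations and Setup}
Bold letters denote vectors, and $\|\cdot\|$ is the Euclidean norm. Fix $\alpha\in(0,1]$ and put
\begin{equation}\label{exps}
r=1+\alpha,\qquad q=2+\frac2\alpha,\qquad p=\frac q{q-1}=\frac{2+2\alpha}{2+\alpha}.
\end{equation}
Note that $1/r+2/q=1$, $r/p=1+\alpha/2$ and $(2-p)r=p$.

The initial point $\bx_0$ is deterministic, $(\F_t)$ is a filtration, and $\bg_t$ is $\F_{t+1}$-measurable. Write $\bd_t=\bg_t-\nabla f(\bx_t)$. We use the assumptions of \cite{WT}, with the oracle conditions in conditional form.

\smallskip
\textbf{(A.1)} $f:\R^d\to\R$ is differentiable and $f_*=\inf f>-\infty$.

\textbf{(A.2)} $\|\nabla f(\bx)-\nabla f(\by)\|\le A\|\bx-\by\|^\alpha$ for all $\bx,\by$, with some $A>0$.

\textbf{(A.3)} $\E[\bd_t\mid\F_t]=0$.

\textbf{(A.4)} $\E[\|\bd_t\|^2\mid\F_t]\le\sigma^2(1+\|\nabla f(\bx_t)\|^2)$ for some constant $\sigma$.

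\textbf{(A.5)} The $\gamma_t\ge0$ are deterministic, $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^r<\infty$.
\smallskip

A \emph{memory} is a deterministic real array $(w_{t,i})_{0\le i\le t}$ with $\sum_{t\ge i}|w_{t,i}|<\infty$ and $\sum_{t\ge i}w_{t,i}=1$ for every $i$. It defines the algorithm \eqref{alg}. Its \emph{tails} are
\[
W_{t,i}=\sum_{s\ge t}|w_{s,i}|,\qquad 0\le i<t .
\]
Summing \eqref{alg} gives
\begin{equation}\label{pos}
\bx_t=\bx_0-\sum_{i<t}\gamma_i\bg_i+\sum_{i<t}\Big(\sum_{s\ge t}w_{s,i}\Big)\gamma_i\bg_i .
\end{equation}
We call the last sum the \emph{backlog}. A memory is \emph{ordered} if it is nonnegative and, for each $t$, the nonzero terms of $W_{t,0},\dots,W_{t,t-1}$ form a nondecreasing sequence.

\begin{example}[Kernels]\label{ex:kernel}
A \emph{kernel} is an absolutely summable sequence $(w_n)_{n\ge0}$ with sum one. It defines the time-invariant memory $w_{t,i}=w_{t-i}$. Then $W_{t,i}=W_{t-i}$, where $W_n=\sum_{k\ge n}|w_k|$. Every nonnegative kernel is ordered. SUM with momentum factor $\beta$, parameter $s$ and stepsizes $(1-\beta)\gamma_t$ has the kernel
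\[
w_0=(1-\beta)(1+\beta s),\qquad w_n=(1-\beta)\big(1-(1-\beta)s\big)\beta^n\quad(n\ge1).
\]
\end{example}

\begin{example}[Variable momentum]\label{ex:var}
In the averaging form of \cite{Sebbouh}, the heavy ball method is
\[
\bz_{t+1}=\bz_t-\gamma_t\bg_t,\qquad \bx_{t+1}=\beta_t\bx_t+(1-\beta_t)\bz_{t+1},\qquad \bz_0=\bx_0 .
\]
Let $\beta_t\in[0,1]$ be deterministic with $\sum_t(1-\beta_t)=\infty$. This is an ordered memory with $W_{t,i}=\beta_i\cdots\beta_{t-1}$.
\end{example}

\begin{example}[Delays]\label{ex:delay}
Suppose that the step $\gamma_i\bg_i$ is applied in iteration $i+d_i$, where the delays $d_i\ge0$ are finite and deterministic. Then $W_{t,i}\in\{0,1\}$, so the memory is ordered, whatever the order of arrival.
\end{example}

A memory is \emph{convergent} if, for every dimension, initial point, cost, oracle and schedule satisfying (A.1)--(A.5), almost surely $f(\bx_t)$ has a finite limit and $\nabla f(\bx_t)\to0$.

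\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1]$, let $q=2+2/\alpha$, and consider the condition
\begin{equation}\label{M}
\sup_t\sum_{i<t}W_{t,i}^{\,q}<\infty .
\end{equation}
\begin{enumerate}[(i)]
\item Every memory that satisfies \eqref{M} is convergent.
\item An ordered memory is convergent if and only if it satisfies \eqref{M}.
\item Every convergent nonnegative memory satisfies, for some constant $B$,
\begin{equation}\label{weak}
\#\{i<t:W_{t,i}>\lambda\}\le B\lambda^{-q}\qquad\text{for all $t$ and all $\lambda>0$}.
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Convergence in Expectation and Almost Surely}
We prove a more flexible statement, which will be used again in Section 4. Consider the following joint condition on the memory and the stepsizes:
\begin{equation}\label{joint}
\sum_{s\le i<t}\gamma_iW_{t,i}^2\le B\Big(\sum_{s\le i<t}\gamma_i^r\Big)^{1/r}\qquad\text{for all }s<t .
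\end{equation}
For a suitable $B$, condition \eqref{M} implies \eqref{weak} by Markov's inequality. It implies \eqref{joint} for every schedule by H\"older's inequality.

\begin{theorem}\label{thm:conv}
Let $(\bx_t)$ be generated by \eqref{alg}. Assume (A.1)--(A.5), \eqref{weak} and \eqref{joint}. Then:
\begin{enumerate}[(i)]
\item $\E\sup_tf(\bx_t)<\infty$ and $\sum_t\gamma_t\E\|\nabla f(\bx_t)\|^2<\infty$;
\item $f(\bx_t)$ has a finite limit almost surely;
\item $\nabla f(\bx_t)\to0$ almost surely and in $L^2$;
\item if $f$ is also coercive and each sublevel set contains finitely many critical points, then $\bx_t$ converges almost surely.
\end{enumerate}
\end{theorem}

Replacing $(f,\bg_t,\gamma_t)$ by $(f/A,\bg_t/A,A\gamma_t)$, we may and do assume $A=1$ in all convergence proofs. Then
\begin{equation}\label{descent}
f(\bx+\bz)\le f(\bx)+\langle\nabla f(\bx),\bz\rangle+\frac{\|\bz\|^r}{r},
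\qquad
\|\nabla f(\bx)\|^{r/\alpha}\le\frac r\alpha\,(f(\bx)-f_*).
\end{equation}
The second inequality follows from the first by a step of length $\|\nabla f(\bx)\|^{1/\alpha}$ along the negative gradient.

Define $c>0$ by $(17c)^\alpha=1/48$, and take a deterministic $t_0$ such that $\gamma_t^\alpha\le c$ for $t\ge t_0$. Given a trajectory $(\bx_t)$, we cut time into \emph{windows} $[\tau_j,\tau_{j+1}]$ by setting $\tau_0=t_0$ and
\[
\rho_j=\|\nabla f(\bx_{\tau_j})\|^{1/\alpha},\qquad
\tau_{j+1}=\min\Big\{t>\tau_j:\sum_{\tau_j\le i<t}\gamma_i\ge c\rho_j^{1-\alpha}\Big\},
\]
with $0^0=1$. The windows are finite by (A.5), and they are deterministic when $\alpha=1$. For a sequence $(\by_t)$ and $T>t_0$, put
\[
[\by]_T=\sum_{j:\,\tau_j<T}\ \max_{\tau_j\le t\le\tau_{j+1}\wedge T}\|\by_t-\by_{\tau_j}\|^r .
\]
For given windows, $[\,\cdot\,]_T^{1/r}$ is a seminorm. Let $\Var_r(\by)$ denote the supremum of $\sum_k\|\by_{n_{k+1}}-\by_{n_k}\|^r$ over increasing sequences $(n_k)$. Then $[\by]_T$ is at most $\Var_r$ of the restriction of $\by$ to $[t_0,T]$.

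The first lemma is a pathwise stability property of gradient descent.

\begin{lemma}\label{lem:stab}
Assume (A.1), (A.2) with $A=1$, and (A.5). Suppose that
\begin{equation}\label{pert}
\bx_{t+1}=\bx_t-\gamma_t\big(\nabla f(\bx_t)+\be_t\big)+\by_{t+1}-\by_t,\qquad t\ge t_0,
\end{equation}
and put $\Lambda_T=[\by]_T+\sum_{t_0\le t<T}(\gamma_t\|\be_t\|^2+\gamma_t^r)$. There is a constant $C_\alpha$, depending only on $\alpha$, such that
\begin{equation}\label{energy}
\max_{t_0\le t\le T}(f(\bx_t)-f_*)+\sum_{t_0\le t<T}\gamma_t\|\nabla f(\bx_t)\|^2
\le C_\alpha\big(f(\bx_{t_0})-f_*+\Lambda_T\big).
\end{equation}
If $\sup_T\Lambda_T<\infty$, then $f(\bx_t)$ has a finite limit, $\nabla f(\bx_t)\to0$ and $\bx_{t+1}-\bx_t\to0$.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $\alpha$. Consider one window $[a,b]=[\tau_j,\tau_{j+1}\wedge T]$. Let $\ell^r$ be its contribution to $\Lambda_T$, and write
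\[
\rho=\rho_j,\qquad S=S_j=\rho+\ell,\qquad h=\sum_{a\le t<b}\gamma_t .
\]
Since $\gamma_{b-1}=\gamma_{b-1}^\alpha\gamma_{b-1}^{1-\alpha}\le c\ell^{1-\alpha}$, we have $h\le c\rho^{1-\alpha}+\gamma_{b-1}\le2cS^{1-\alpha}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{dev}
\Big\|\bx_t-\bx_a+\sum_{a\le i<t}\gamma_i\nabla f(\bx_i)\Big\|\le\ell+(h\ell^r)^{1/2}\le2\sqrt{\ell S},\qquad a\le t\le b .
\end{equation}
On the ball of radius $3S$ about $\bx_a$ we have $\|\nabla f\|\le4S^\alpha$. Induction on $t$ therefore gives
\begin{equation}\label{rad}
\|\bx_t-\bx_a\|\le8cS+2\sqrt{\ell S}\le3S,\qquad a\le t\le b .
\end{equation}
Consequently, for $a\le t\le b$,
\begin{equation}\label{crude}
\|\nabla f(\bx_t)\|\le4S^\alpha,\qquad |f(\bx_t)-f(\bx_a)|\le12S^r,\qquad \sum_{a\le i<b}\gamma_i\|\nabla f(\bx_i)\|^2\le S^r .
\end{equation}

Now suppose that $b=\tau_{j+1}$, so that $h\ge c\rho^{1-\alpha}$. If $\ell\le c^2\rho/512$, then $S\le2\rho$ and $2\sqrt{\ell S}\le c\rho/8$. Hence \eqref{rad} gives $\|\bx_t-\bx_a\|\le17c\rho$, and $\|\nabla f(\bx_t)-\nabla f(\bx_a)\|\le\rho^\alpha/48$ throughout the window. By \eqref{descent} and \eqref{dev},
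\[
f(\bx_b)-f(\bx_a)\le-\frac{47}{48}h\rho^{2\alpha}+\frac c8\rho^r+(17c\rho)^r\le-\frac c2\rho^r .
\]
If $\ell>c^2\rho/512$, then $S\le C\ell$ and we use \eqref{crude}. In both cases,
\[
f(\bx_b)-f(\bx_a)\le-\frac c2\rho^r+C\ell^r .
\]

Let $k$ be the last index with $\tau_k<T$. Summing over $j<k$ yields
\[
f(\bx_{\tau_k})-f_*+\frac c2\sum_{j<k}\rho_j^r\le f(\bx_{t_0})-f_*+C\Lambda_T .
\]
Moreover, $\rho_k^r\le C(f(\bx_{\tau_k})-f_*)$ by \eqref{descent}. Thus $\sum_{j\le k}S_j^r\le C(f(\bx_{t_0})-f_*+\Lambda_T)$, and \eqref{energy} follows from \eqref{crude}.

If $\sup_T\Lambda_T<\infty$, take $T=\tau_{k+1}$ and let $k\to\infty$. We obtain $\sum_jS_j^r<\infty$ over the complete windows. The remaining assertions follow from \eqref{rad} and \eqref{crude}.
\end{proof}

In the next two lemmas, $(V_{t,i})_{i<t}$ is a deterministic array that is nonincreasing in $t$ and satisfies $0\le V_{t,i}\le W_{t,i}$. We set $V_{t,i}=0$ for $t\le i$, and $\Gamma=\sum_{i\ge t_0}\gamma_i^r$.

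The following estimate is the main step. Each outstanding step can be released only once, and this limits the number of large movements of the backlog.

\begin{lemma}\label{lem:backlog}
Assume \eqref{joint}. For arbitrary vectors $\bv_i$, let
\[
\bP_t=\sum_{t_0\le i<t}V_{t,i}\gamma_i\bv_i\quad(t_0\le t\le T),\qquad H=\sum_{t_0\le i<T}\gamma_i\|\bv_i\|^2 .
\]
Then $\Var_r(\bP)\le C\,\Gamma^{1/2}(BH)^{r/2}$, where $C$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
Take $N$ nonoverlapping intervals $[a_k,b_k]\subset[t_0,T]$. For $i$ smaller than the last endpoint, let $\pi(i)$ be the first endpoint larger than $i$. As $t$ runs through the endpoints, $V_{t,i}$ is zero, then jumps to $V_{\pi(i),i}$, and is nonincreasing afterwards. Hence $\sum_k|V_{b_k,i}-V_{a_k,i}|\le2W_{\pi(i),i}$, and
\[
\sum_{k=1}^N\|\bP_{b_k}-\bP_{a_k}\|\le2\sum_iW_{\pi(i),i}\gamma_i\|\bv_i\|\le2H^{1/2}\Big(\sum_i\gamma_iW_{\pi(i),i}^2\Big)^{1/2}.
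\]
The indices $i\ge t_0$ in this sum fall into at most $2N$ segments on which $\pi$ is constant. Apply \eqref{joint} to each segment, and then H\"older's inequality across the segments. This gives $\sum_i\gamma_iW_{\pi(i),i}^2\le B\Gamma^{1/r}(2N)^{2/q}$. Therefore
\[
\sum_{k=1}^N\|\bP_{b_k}-\bP_{a_k}\|\le4\,(B\Gamma^{1/r}H)^{1/2}N^{1/q}.
\]
Apply this bound to the $N$ largest increments of $\bP$ along any partition. The $N$-th largest increment is at most $4(B\Gamma^{1/r}H)^{1/2}N^{-1/p}$. Since $r/p>1$, summing the $r$-th powers over $N$ proves the lemma.
\end{proof}

For the noise we need two known inequalities. Let $Y_1,\dots,Y_n$ be real random variables that are pairwise orthogonal in $L^2$, with partial sums $\Sigma_0=0,\Sigma_1,\dots,\Sigma_n$. Then
\begin{align}
\E\max_{k\le n}|\Sigma_k|^2&\le C\log^2(2n)\sum_i\E Y_i^2, \label{RMineq}\\
\E\Var_r(\Sigma)&\le C_r\sum_i(\E Y_i^2)^{r/2}\qquad(1<r<2). \label{PXineq}
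\end{align}
The first is the Rademacher--Menshov inequality \cite{KS}. The second is the theorem of Pisier and Xu on orthogonal series \cite{PX}, combined with Jensen's inequality. We apply both coordinatewise, so constants may now depend on $d$.

\begin{lemma}\label{lem:noise}
\begin{enumerate}[(i)]
\item If $(\bM_t)$ is a square-integrable martingale in any filtration, then
\[
\E[\bM]_T\le C\sum_{t_0\le t<T}\big(\E\|\bM_{t+1}-\bM_t\|^2\big)^{r/2}.
\]
\item Assume \eqref{weak}. Let $\bX_i$ be $\F_{i+1}$-measurable, with $\E[\bX_i\mid\F_i]=0$ and $\E[\|\bX_i\|^2\mid\F_i]\le\gamma_i^2$. Then $\bQ_t=\sum_{i<t}V_{t,i}\bX_i$ satisfies $\sup_T\E[\bQ]_T<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $\alpha<1$, use \eqref{PXineq}. For $\alpha=1$, the windows are deterministic, and Doob's inequality applies in each of them.

(ii) By \eqref{weak}, $V_{t,i}\le B^{1/q}$. Thus
\[
\bQ_t=\int_0^{B^{1/q}}\bQ_t^\lambda\,d\lambda,\qquad
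\bQ^\lambda_t=\sum_{i\in J_t}\bX_i,\qquad J_t=\{i<t:V_{t,i}>\lambda\}.
\]
The deterministic set $J_t$ has at most $m=B\lambda^{-q}\ge1$ elements. Each index enters it at most once and leaves it at most once. Since $\log(2m)$ is integrable in $\lambda$, by Minkowski's inequality it suffices to show that
\begin{equation}\label{level}
\E[\bQ^\lambda]_T\le C\log^r(2m)\sum_i\gamma_i^r .
\end{equation}
The process $\bQ^\lambda$ is the sum of the terms that have entered minus the sum of those that have left. Both are partial sums of orthogonal series in a deterministic order. For $\alpha<1$, \eqref{level} therefore follows from \eqref{PXineq}.

Let $\alpha=1$ and fix a window. List the entries and exits in this window chronologically, with exits first at any given time. Every intermediate set then has at most $m$ elements. Give an event with index $i$ the weight $\gamma_i^2$, and let $\nu$ be the total weight of the list. The values of $\nu$ over all windows sum to at most $2\sum_i\gamma_i^2$.

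We may assume $\nu>0$, and we put $\kappa=\sqrt\nu/m$. Cut the list greedily into consecutive groups, each of which is a single event or has weight at most $\kappa^2$. Two adjacent groups together weigh more than $\kappa^2$, so there are at most $2m^2+1$ groups. Apply \eqref{RMineq} to the group sums, separately for entries and for exits. The largest change from the start of the window to the end of a group then has second moment at most $C\log^2(2m)\nu$.

It remains to bound the changes inside a group $G$ of weight $\nu_G\le\kappa^2$. Any such change is a signed sum of at most $2m$ distinct vectors $\bX_i$ from the group. Its norm is thus at most
\[
2m\kappa+Z_G,\qquad Z_G=\sum_{i\text{ occurring in }G}\|\bX_i\|\,\mathbf 1_{\{\|\bX_i\|>\kappa\}} .
\]
The $i$-th summand of $Z_G$ has conditional mean at most $\gamma_i^2/\kappa$ and conditional second moment at most $\gamma_i^2$. Subtracting the conditional means gives
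\[
\E Z_G^2\le2(\nu_G/\kappa)^2+2\nu_G\le4\nu_G .
\]
Hence $\E\max_GZ_G^2\le4\nu$, while $(2m\kappa)^2=4\nu$. Summing over the windows proves \eqref{level}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
By induction, $\bx_t$ and $\bg_t$ are square integrable. Hence $f(\bx_t)$ is integrable, and
\[
D_T=\sum_{t_0\le t<T}\gamma_t\E\|\nabla f(\bx_t)\|^2
\]
is finite. Write $\bg_t=\bd_t'+\bv_t$, where $\bd'_t=\bd_t\mathbf 1_{\{\|\nabla f(\bx_t)\|\le1\}}$. By (A.3) and (A.4),
\[
\E[\bd_t'\mid\F_t]=0,\qquad \E[\|\bd_t'\|^2\mid\F_t]\le2\sigma^2,\qquad \E\|\bv_t\|^2\le(1+2\sigma^2)\E\|\nabla f(\bx_t)\|^2 .
\]
Let $V^\pm_{t,i}=\sum_{s\ge t}\max(\pm w_{s,i},0)$. By \eqref{pos}, the recursion \eqref{pert} holds with $\be_t=0$ and
\[
\by_t=-\sum_{i<t}\gamma_i\bd_i+\sum_{i<t}(V^+_{t,i}-V^-_{t,i})\gamma_i\bd_i'+\sum_{i<t}(V^+_{t,i}-V^-_{t,i})\gamma_i\bv_i .
\]

We bound $\E[\,\cdot\,]_T$ for each sum, using $u^{r/2}\le1+u$ for $u\ge0$. Below, $C$ is independent of $t_0$ and $T$, and $C(t_0)$ is independent of $T$. For the first sum, Lemma~\ref{lem:noise}(i) gives the bound
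\[
C\sum_{t_0\le t<T}\gamma_t^r\big(1+\E\|\nabla f(\bx_t)\|^2\big)\le C\Gamma+C\Gamma^{\alpha/r}D_T .
\]
For the second sum, Lemma~\ref{lem:noise}(ii) gives the bound $C(t_0)$. In the third sum, the terms with $i<t_0$ have total variation at most $\sum_{i<t_0}W_{t_0,i}\gamma_i\|\bv_i\|\in L^2$ after time $t_0$. The terms with $i\ge t_0$ contribute at most $C\Gamma^{1/2}(1+D_T)$ by Lemma~\ref{lem:backlog}. Altogether,
\begin{equation}\label{close}
\E\Lambda_T\le C(t_0)+\eta D_T,
\end{equation}
where $\eta=C(\Gamma^{\alpha/r}+\Gamma^{1/2})$ tends to zero as $t_0\to\infty$.

Choose $t_0$ so that $C_\alpha\eta\le1/2$, and take expectations in \eqref{energy}. The term $C_\alpha\eta D_T$ is absorbed by the left side, and letting $T\to\infty$ proves (i). By \eqref{close} and monotone convergence, $\sup_T\Lambda_T<\infty$ almost surely. Lemma~\ref{lem:stab} then gives (ii), the almost sure part of (iii), and $\bx_{t+1}-\bx_t\to0$.

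By \eqref{descent}, $\|\nabla f\|^2\le C(1+f-f_*)$, so convergence in $L^2$ follows from (i) and dominated convergence. In case (iv), the trajectory is bounded and its increments vanish. Its limit set is therefore connected. It lies in a finite set of critical points, so it is a single point.
\end{proof}

\subsection{Divergence beyond the Threshold}
In this subsection the memory is nonnegative, so $0\le W_{t,i}\le1$. A \emph{pulse} on $[s,t)$ is a sequence $u_s,\dots,u_{t-1}\ge0$ whose nonzero terms are nondecreasing and which satisfies
\[
\sum_{s\le i<t}W_{t,i}u_i\ge5 .
\]
Its \emph{size} is $\sum_iu_i^p$, with $p$ as in \eqref{exps}. A pulse of small size builds a large backlog while the iterate moves down a very gentle slope. If the stepsize is then cut, the backlog carries the iterate up a wall.

\begin{theorem}\label{thm:div}
Suppose that a nonnegative memory admits, for every $s$, pulses of arbitrarily small size that start at $s$. Then there are stepsizes satisfying (A.5) and a coercive $f\in C^\infty(\R)$, with bounded derivatives of every positive order, such that \eqref{alg} with $x_0=0$ and exact gradients satisfies
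\[
f(x_t)\to+\infty .
\]
If the pulses can be chosen constant, the stepsizes can be chosen positive and nonincreasing. If the memory is a kernel, then also $\limsup_t|f'(x_t)|\ge1$.
\end{theorem}

\begin{proof}
\emph{Step 1: the pulses.} By shortening a pulse, we may assume that it ends at the first time $t$ at which $\sum_{s\le i<t}W_{t,i}u_i\ge5$. Put $s_1=0$. Given $s_k$, choose such a pulse on $[s_k,t_k)$. Let $\bar u_k$ be its largest term and $\varepsilon_k=\bar u_k^{2-p}$. By taking the size small enough, we arrange that
\begin{equation}\label{small}
\sum_{s_k\le i<t_k}u_i^p+4\bar u_k^{p-1}\le2^{-k},\qquad
\varepsilon_k\le\min\Big(\varepsilon_{k-1},\frac{2^{-k-1}}{s_k}\Big)\ \text{ if }k\ge2 .
\end{equation}
Then choose $s_{k+1}\ge t_k$ so large that $\sum_{i<t_k}W_{s_{k+1},i}u_i\le1/2$, and set $u_i=0$ on $[t_k,s_{k+1})$.

Define
\[
U_t=\sum_{i<t}u_i,\qquad a_k=U_{s_k},\qquad \xi_t=\sum_{i<t}(1-W_{t,i})u_i .
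\]
Here $\xi_t$ is the position that the pulses alone would produce. It is nondecreasing in $t$, and $a_{k+1}\ge a_k+5$. By construction,
\begin{equation}\label{nominal}
a_k-\tfrac12\le\xi_t\le a_{k+1}-5,\qquad \xi_t\ge U_t-\tfrac{11}2\qquad(s_k\le t<t_k).
\end{equation}

\emph{Step 2: the cost function.} Let $\psi_k=u_i^{p-1}$ on $[U_i,U_{i+1})$ for $s_k\le i<t_k$. Extend $\psi_k$ to the left and right of $[a_k,a_{k+1})$ by its first and last values. It is nondecreasing and takes values in $(0,1]$.

Fix a smooth probability density $\omega\le2$ supported in $[0,1]$. Let $\chi_k:\R\to[0,1]$ be smooth, equal to one on $[a_k-1,a_{k+1}-4]$ and supported in $[a_k-2,a_{k+1}-3]$, with each derivative bounded uniformly in $k$. Put
\[
\phi_k(x)=\chi_k(x)\int\psi_k(x+6+v)\,\omega(v)\,dv .
\]
By the monotonicity of $\psi_k$ and \eqref{small},
\[
\int\phi_k\le\int_{a_k+5}^{a_{k+1}+4}\psi_k\le\sum_{s_k\le i<t_k}u_i^p+4\bar u_k^{p-1}\le2^{-k}.
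\]
Define $f$ by $f(0)=0$ and
\[
f'(x)=-\int_{x+3}^\infty\omega(v)\,dv+\sum_{k\ge1}\big(\omega(x-a_{k+1}+3)-\phi_k(x)\big).
\]
The supports of the terms have disjoint interiors. Hence $|f'|\le2$, and each higher derivative is bounded. We have $f'=-1$ on $(-\infty,-3]$. To the right of $-2$, each translate of $\omega$ raises $f$ by one, while all the $\phi_k$ together lower it by at most one. So $f$ is coercive and satisfies (A.1) and (A.2).

\emph{Step 3: the stepsizes.} On $[t_{k-1},s_k)$, for $k\ge2$, put $\gamma_t=\varepsilon_k$. By \eqref{small}, these stepsizes sum to at most $1/4$. On $[s_k,t_k)$ we define $\gamma_t$ recursively so that $-\gamma_tf'(x_t)=u_t$.

Suppose that this has been done at all earlier pulse times. Then \eqref{pos} and $|f'|\le2$ give $|x_t-\xi_t|\le1/2$. By \eqref{nominal}, $x_t\in[a_k-1,a_{k+1}-4]$ and $x_t+6\ge U_t$. Consequently
\[
-f'(x_t)=\phi_k(x_t)\in(0,1],\qquad \phi_k(x_t)\ge\psi_k(U_t)\ge u_t^{p-1}.
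\]
We may therefore put $\gamma_t=u_t/\phi_k(x_t)$, and then $u_t\le\gamma_t\le u_t^{2-p}$. The resulting schedule is deterministic. Since $(2-p)r=p$,
\[
\sum_t\gamma_t\ge\sum_tu_t=\infty,\qquad \sum_t\gamma_t^r\le\frac14+\sum_tu_t^p<\infty .
\]
Finally, $x_t\ge\xi_t-1/2\to\infty$, so $f(x_t)\to+\infty$.

If every pulse is constant, then $\psi_k\equiv\bar u_k^{p-1}$, and $\gamma_t=\varepsilon_k$ on $[s_k,t_k)$ as well. The schedule is then positive and nonincreasing. For a kernel, dominated convergence gives $x_{t+1}-x_t\to0$. Since $x_t\to\infty$, it follows that $\limsup_t f'(x_t)=\max\omega\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) follows from Theorem~\ref{thm:conv}. For the other parts we verify the hypothesis of Theorem~\ref{thm:div}. Fix $s$.

Suppose that an ordered memory violates \eqref{M}. Then $R=\sum_{s\le i<t}W_{t,i}^q$ is unbounded in $t$. The numbers $u_i=5W_{t,i}^{q-1}/R$ form a pulse of size $5^pR^{1-p}$, which can be made arbitrarily small. This proves (ii).

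Suppose that a nonnegative memory violates \eqref{weak} for every $B$. Let $n$ be the number of $i\in[s,t)$ with $W_{t,i}>\lambda$. Then $n\lambda^q$ is unbounded over $t$ and $\lambda\in(0,1)$. Put $u_i=5/(n\lambda)$ at these indices and $u_i=0$ elsewhere. This is a pulse of size $5^p(n\lambda^q)^{1-p}$, which proves (iii).
\end{proof}

\begin{corollary}\label{cor:ex}
\begin{enumerate}[(i)]
\item A nonnegative kernel is convergent if and only if $\sum_nW_n^{2+2/\alpha}<\infty$.
\item The memory of Example~\ref{ex:var} is convergent if and only if $\sup_i\beta_i\cdots\beta_{i+n-1}<1$ for some $n$.
\item The memory of Example~\ref{ex:delay} is convergent if and only if $\sup_t\#\{i:i<t\le i+d_i\}<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (iii) restate \eqref{M}. In (ii), the stated condition makes $W_{t,i}$ decay geometrically in $t-i$. Conversely, \eqref{M} bounds $n(\beta_i\cdots\beta_{i+n-1})^q$ uniformly in $i$ and $n$.
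\end{proof}

\section{Decreasing Stepsizes}
Assumption (A.5) allows the stepsizes to oscillate. We now ask how much is gained by restricting the schedule, and we consider only kernels. Monotonicity changes the answer only at the borderline.

\begin{theorem}\label{thm:mono}
Let $(w_n)$ be a kernel.
\begin{enumerate}[(i)]
\item If $W_n=O(n^{-\alpha/(2+2\alpha)})$, then the conclusions of Theorem~\ref{thm:conv} hold under (A.1)--(A.5) for all nonincreasing stepsizes.
\item If the kernel is nonnegative and this bound fails, then the divergence of Theorem~\ref{thm:div} occurs for some positive nonincreasing stepsizes satisfying (A.5).
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The hypothesis says that $W_n\le Cn^{-1/q}$, which gives \eqref{weak}. Let $n=t-s$. On $[s,t)$, the sequence $\gamma_i$ is nonincreasing and $W_{t-i}^2$ is nondecreasing. Chebyshev's sum inequality and H\"older's inequality give
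\[
\sum_{s\le i<t}\gamma_iW_{t-i}^2\le\Big(\frac1n\sum_{s\le i<t}\gamma_i\Big)\sum_{k=1}^nW_k^2
\le n^{-1/r}\Big(\sum_{s\le i<t}\gamma_i^r\Big)^{1/r}Cn^{1-2/q}.
\]
Since $1-2/q=1/r$, condition \eqref{joint} holds, and Theorem~\ref{thm:conv} applies.

(ii) The constant $5/(nW_n)$ is a pulse on $[s,s+n)$. Its size is $5^p(nW_n^q)^{1-p}$, and $nW_n^q$ is unbounded.
\end{proof}

The counterexample uses old steps that are much larger than the current stepsize. There are two ways to exclude this. One is to let the stepsize decrease gradually. The other is to multiply all remembered gradients by the current stepsize:
\begin{equation}\label{outside}
\bx_{t+1}=\bx_t-\gamma_t\sum_{n=0}^tw_n\bg_{t-n}.
\end{equation}
Either one removes the condition on the tail.

\begin{theorem}\label{thm:free}
Let $(w_n)$ be any kernel, and assume (A.1)--(A.5). The conclusions of Theorem~\ref{thm:conv} hold in each of the following cases:
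\begin{enumerate}[(a)]
\item $(\bx_t)$ is generated by \eqref{alg}, and $\sum_{n\le t}|w_n|\gamma_{t-n}\le K\gamma_t$ for some constant $K$ and all $t$;
\item $(\bx_t)$ is generated by \eqref{outside}, and $(\gamma_t)$ is nonincreasing.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $n_0\ge1$. Let $\widehat w$ be the finite kernel obtained from $w$ by moving all weights with $n\ge n_0$ to position $0$, and let $\widetilde w=w-\widehat w$. Then $\epsilon=\sum_n|\widetilde w_n|\le2W_{n_0}$, and we may assume $\epsilon\le1$.

Put $\gamma_{t,n}=\gamma_{t-n}$ in case (a) and $\gamma_{t,n}=\gamma_t$ in case (b). With $K'=K+1$ in case (a) and $K'=1$ in case (b), we have
\begin{equation}\label{dom}
\gamma_{t,n}\le\gamma_{t-n},\qquad \sum_{n\le t}|\widetilde w_n|\gamma_{t,n}\le K'\gamma_t .
\end{equation}
Write $\bv_t=\nabla f(\bx_t)$ and take $t_0\ge n_0$. With all sums over $0\le n\le t$,
\begin{align*}
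\bx_{t+1}-\bx_t={}&-\sum_n\widehat w_n\gamma_{t-n}\bv_{t-n}+\sum_n\widehat w_n(\gamma_{t-n}-\gamma_{t,n})\bv_{t-n}\\
&-\sum_nw_n\gamma_{t,n}\bd_{t-n}-\sum_n\widetilde w_n\gamma_{t,n}\bv_{t-n}.
\end{align*}
We bring this into the form \eqref{pert}. Let $H_T=\sum_{i<T}\gamma_i\|\bv_i\|^2$, so that $\E H_T=C(t_0)+D_T$ in the notation of the proof of Theorem~\ref{thm:conv}.

The first term equals $-\gamma_t\bv_t$ plus the increment of the backlog formed from $\widehat w$ and the $\bv_i$. A finite kernel satisfies \eqref{joint}. As before, Lemma~\ref{lem:backlog} bounds $\E[\,\cdot\,]_T$ for this backlog by $C(t_0)+C\Gamma^{1/2}D_T$, where $C$ may depend on $n_0$.

The second term vanishes in case (a). In case (b), for $n<n_0$, the Cauchy--Schwarz inequality and telescoping give
\[
\sum_{t_0\le t<T}(\gamma_{t-n}-\gamma_t)\|\bv_{t-n}\|\le(n_0\gamma_{t_0-n_0}H_T)^{1/2}.
\]
So this term is the increment of a process with $[\,\cdot\,]_T\le C\gamma_{t_0-n_0}^{r/2}(1+H_T)$.

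The third term is the increment of $-\sum_nw_n\bM^{(n)}_t$, where $\bM_t^{(n)}=\sum_{n\le i<t}\gamma_{i,n}\bd_{i-n}$ is a martingale in a shifted filtration. By Lemma~\ref{lem:noise}(i), \eqref{dom} and Minkowski's inequality, $\E[\,\cdot\,]_T$ for this process is at most
\[
C\sum_{i<T}\gamma_i^r(1+\E\|\bv_i\|^2)\le C(t_0)+C\Gamma^{\alpha/r}D_T .
\]

Let $\by$ be the sum of these three processes, and write the fourth term as $-\gamma_t\be_t$. This is possible because, by \eqref{dom}, that term vanishes when $\gamma_t=0$. The Cauchy--Schwarz inequality and \eqref{dom} give
\[
\gamma_t\|\be_t\|^2\le K'\sum_{n\le t}|\widetilde w_n|\gamma_{t-n}\|\bv_{t-n}\|^2,
\qquad\text{so}\qquad
\sum_{t<T}\gamma_t\|\be_t\|^2\le K'\epsilon H_T .
\]
Thus \eqref{close} holds with $\eta=K'\epsilon+o(1)$ as $t_0\to\infty$, for fixed $n_0$. The constant $C_\alpha$ does not depend on $n_0$. We can therefore choose first $n_0$ and then $t_0$ so that $C_\alpha\eta\le1/2$. The rest of the proof of Theorem~\ref{thm:conv} applies unchanged.
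\end{proof}

\begin{corollary}
Let $w_n$ be proportional to $(n+1)^{-1-\theta}$ with $\theta>0$, and put $\theta_*=\alpha/(2+2\alpha)$. The conclusions of Theorem~\ref{thm:conv} hold for all problems satisfying (A.1)--(A.4) in exactly the following ranges.
\begin{center}
\begin{tabular}{lll}
\hline
Method & Stepsizes satisfying (A.5) & Range\\
\hline
\eqref{alg} & all & $\theta>\theta_*$\\
\eqref{alg} & all nonincreasing & $\theta\ge\theta_*$\\
\eqref{alg} & $\gamma_0(t+1)^{-a}$ with $1/(1+\alpha)<a<1$ & $\theta>0$\\
\eqref{outside} & all nonincreasing & $\theta>0$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
Here $W_n\asymp n^{-\theta}$. The first row follows from Theorem~\ref{thm:conv} and Corollary~\ref{cor:ex}, the second from Theorem~\ref{thm:mono}, and the fourth from Theorem~\ref{thm:free}(b). For the third, split $\sum_{n\le t}w_n\gamma_{t-n}$ at $n=t/2$. The first part is at most $C\gamma_t$. The second is at most $C(t+1)^{-1}\sum_{i\le t}\gamma_i\le C'\gamma_t$. Hence Theorem~\ref{thm:free}(a) applies.
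\end{proof}

\section{Conclusion and Discussion}
An ordered memory retains the almost sure guarantee of SGD on nonconvex $C^{1+\alpha}$ costs exactly when its outstanding fractions are bounded in $\ell^{2+2/\alpha}$. This allows far slower forgetting than the geometric decay of classical momentum. The necessity concerns a guarantee over all admissible schedules. As Section 4 shows, a longer kernel is still safe with a gradual schedule, or with a nonincreasing stepsize applied after averaging.

Several cases remain open. For nonnegative memories that are not ordered, we leave a gap between the sufficient condition \eqref{M} and the necessary condition \eqref{weak}. For signed memories we prove only sufficiency, and cancellation may permit weaker conditions. Kernels of infinite total weight, as in fractional-order methods, lie outside our framework. Finally, our weights and stepsizes are deterministic. Adaptive choices would require a replacement for Lemma~\ref{lem:noise}.

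\end{document}
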